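# Reconstructing the Tree from a Single Recall in the Random Tree Model of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random tree model, a narrative of $N$ clauses is stored as a hierarchy of keypoints, and recall reports the nodes at the depth $D$ that working memory can reach. The hierarchy itself is never observed. We ask whether it can be recovered from one recall, given only how many narrative clauses each successive recall clause summarizes. We allow any self-similar ensemble in which nodes split into $K$ parts, with proportions that have a density and a finite negative moment. For long narratives we prove that (1) the boundaries between keypoints can be located to within $o(N)$ clauses if and only if the probability of a completely uncompressed recall tends to zero, and (2) when also $D\to\infty$, an explicit decoder locates them without knowing $D$ or the splitting law. For uniform splitting, the threshold is $N\gg[(K+1)/2]^{(D-1)/2}$. Above it, when $D\to\infty$, one recall also determines $K$ and $D$ exactly, with probability tending to one.

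---

That people remember stories as hierarchies is one of the oldest proposals in the study of discourse [1,2]. It is hard to test, because a recall is a flat sequence of sentences with no upper levels attached. For learned lists, a tree can be inferred by comparing the orders of many repeated recalls [3]. Narratives tend to be recalled in their original order, which removes this source of information.

Zhong et al. [4] made the proposal quantitative. They modeled the memory of a narrative as a random tree with branching ratio $K$, recalled down to a level $D$, and tied both parameters to working memory capacity. The model matches the average recall length and the distribution of compression ratios in large groups of subjects. Later work compared the ensemble with trees produced by language models and studied its entropy [5,6]. The evidence from recall, however, concerns populations. It rests on an assumed splitting law and on values of $K$ and $D$ chosen in advance, and it leaves open whether a given person's tree can be measured at all.

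Here we solve this inverse problem in the limit of long narratives. There is one obvious obstacle: a recall that reproduces every clause separately looks the same whatever tree produced it. We show that there is no other.

We use a geometric description of the ensemble. Let $V=(V_1,\dots,V_K)$, $K\ge2$, be random positive proportions with sum one. Cut $[0,1]$ into $K$ intervals in these proportions, cut each interval with an independent copy of $V$, and continue. The $K^n$ intervals obtained after $n$ rounds are the *cells* of generation $n$, and they form level $n+1$ of the tree. Now drop $N$ independent uniform points on $[0,1]$. From left to right, these are the encoded clauses. The *recall* is the ordered list $(n_1,\dots,n_C)$ of nonzero numbers of points in the cells of generation $d=D-1$. Thus $C$ is the recall length and the $n_i$ are the compression ratios.

Put $m(\theta)=\mathbb E\sum_iV_i^\theta$. We call the splitting law *admissible* if $V$ has a density on the simplex and $m(-\delta)<\infty$ for some $\delta>0$. When $V$ is uniform, all weak compositions of a node are equally likely, and we obtain exactly the stars-and-bars model solved in [4].

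The tree is encoded by the increasing function $h:[0,1]\to[0,1]$ that rises by $K^{-n}$ across every cell of generation $n$. If $Q=h^{-1}$, the boundaries in generation $n$ are at $Q(j/K^n)$. We say that the tree *can be reconstructed* if, from the recall, one can estimate the position in the narrative of the $j$th boundary of generation $n$, for all $j$ and all $n\le d$, with maximal error $o(N)$ in probability. This resolves any fixed number of upper levels.

**Theorem 1.** *Fix an admissible splitting law, and let $N\to\infty$ with an arbitrary depth $D=D(N)\ge2$. The following are equivalent:*

1. *The tree can be reconstructed.*
2. *The first boundary between the children of the root can be estimated with error $o(N)$ in probability.*
3. *$\mathbb P(C=N)\to0$.*
4. *$N-C\to\infty$ in probability.*

*For uniform splitting, they hold if and only if*

$$\Lambda=N^2\left(\frac{2}{K+1}\right)^{D-1}\longrightarrow\infty. \tag{1}$$

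If no node is empty, the tree can be found by grouping the recall clauses in runs of $K$, $K^2$, and so on. This requires at least $N\ge K^{D-1}$. Theorem 1 goes far beyond that range: for $K=4$, the base $4$ is replaced by $\sqrt{5/2}\approx1.58$. Near the threshold, almost all nodes of level $D$ are empty and almost all clauses are recalled one by one. The number of clauses that are merged may diverge arbitrarily slowly, and their positions still reveal the main keypoints.

The estimators in Theorem 1 are allowed to know the model, but the following decoder does not need to. Count the ordered pairs of clauses that are merged in the first fraction $x$ of the narrative:

$$\Pi(x)=\sum_{i:\ n_1+\dots+n_i\le xN}n_i(n_i-1). \tag{2}$$

For a window width $r=e^{-t}$, with $t$ a positive integer, define

$$\rho(x)=\frac{r^2\,\Pi(1)}{\Pi(x+r)-\Pi(x)},\qquad S(s,y)=\frac1r\int_0^{\min(y,1-r)}\rho(x)^s\,dx. \tag{3}$$

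Let $\hat a$ be the smallest positive solution of $S(s,1)=1$, and set

$$\hat h(y)=S(\hat a,y). \tag{4}$$

If these quantities are undefined, the output is arbitrary. The estimated boundaries are $N\hat Q(j/K^n)$, where $\hat Q$ is the quantile function of $\hat h$.

**Theorem 2.** *Fix an admissible splitting law. Suppose that $D\to\infty$ and that the conditions of Theorem 1 hold. Then for every $\varepsilon>0$,*

$$\lim_{t\to\infty}\limsup_{N\to\infty}\ \mathbb P\Big(\sup_y|\hat h(y)-h(y)|>\varepsilon\Big)=0. \tag{5}$$

*Moreover, a test applied to $\hat h$ returns the smallest integer $k_0$ of which $K$ is a power. Its asymptotic error probability can be made arbitrarily small by choosing its tuning parameters large.*

So even $K$ is almost unnecessary. The quantiles of $h$ in base $k_0$ form a $k_0$-ary tree, and if $K=k_0^i$, the memory tree consists of every $i$th level of it. Some ambiguity of this kind is unavoidable, since two rounds of binary splitting make one round of four-way splitting. Once $K$ is fixed, the reconstructed upper levels provide independent samples of $V$, so the splitting law is estimated as well.

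The idea behind Eq. (4) is as follows. The quantity $\rho(x)$ is the effective number of recall clauses in a window, relative to the whole narrative. It is of order $c^n$, where $n$ is the generation of the smallest cell containing the window and $c<1$ depends on the splitting law. If $c^a=1/K$, then $\rho^a$ is of order $K^{-n}$, which is the rise of $h$ across that cell. The weights $K^{-n}$ sum to one over any complete cut through the tree, and this normalization singles out the unknown exponent $a$. Each window is off by a random factor, and windows pay no attention to the hidden boundaries. The proof shows that these errors average to the same constant everywhere in the narrative (SI Secs. A–C).

For the original ensemble, the estimates can be made quantitative and the window can be chosen from the data.

**Theorem 3.** *For uniform splitting, suppose that $D\to\infty$ and that Eq. (1) holds. Put $\Gamma=\min(\Lambda,2^{D-1})$. There is one function of the recall, the same for all $K$ and $D$, that with probability tending to one returns $K$ and $D$ exactly and locates all boundaries to within $N\Gamma^{-\gamma}$ clauses. This error is a vanishing fraction of the size of every node in the top $\gamma'\ln\Gamma$ levels. Here $\gamma,\gamma'>0$ depend only on $K$.*

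*The same conclusions hold for the variant simulated in [4], where a node that fails to split becomes a leaf, provided $N\ge[(K+1)/2+\varepsilon]^{D-1}$ for a fixed $\varepsilon>0$. The constants, including one used by the estimator, then depend also on $\varepsilon$.*

For example, if $D\sim\alpha\ln N$ with $0<\alpha<2/\ln[(K+1)/2]$, one stars-and-bars recall resolves a positive fraction of the levels, and hence a number of keypoints that grows as a power of $N$.

The forward problem for these trees is well understood. They are split trees, or nested occupancy schemes [7,8], and the depth at which the last points separate has been studied in detail [9,10]. What is new in Theorem 1 is that reconstruction remains possible all the way to that depth. On the inverse side, Ossiander and Waymire [11] estimate the law of a multiplicative cascade on a known grid, and Molchan [12] studies when the law of a cascade determines its branching number. Theorem 2 answers a question of the latter kind from one realization. Closest in spirit are the theorems that a multiplicative chaos measure determines its underlying log-correlated field [13,14]. In our setting, the object to be recovered is the random geometry itself, and its law is unknown. Reweighting windows by powers of their mass is a standard multifractal device [15]. The renewal averaging follows ideas from general branching processes and Minkowski contents [16–18].

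**In summary**, within the random tree model, a single long recall determines the upper levels of the subject's tree as soon as it is almost certain to compress something. This does not depend on the assumption of uniform splitting. Under that assumption, and for large $D$, the recall also determines both working memory parameters, so their proposed equality can in principle be tested one person at a time. The information lies in the order of the compression ratios, which their histogram discards.

The results are asymptotic and assume an error-free mapping of the recall onto the narrative. They give no numerical guarantee for the short narratives of [4]. For fixed $D$, the tree is found by counting once $K$ is known, but the pairs $(K,D)=(4,4)$ and $(8,3)$ cannot be told apart with certainty from one recall: both produce 64 proportions with a positive density. For the variant with the stopping rule, we prove only a sufficient condition.

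Finally, the assumption that large nodes have a fixed number of children cannot simply be dropped. Suppose that a cell is cut uniformly into either two or three parts. Then generation 2 may have five cells, whose lengths have positive density under both groupings $2+3$ and $3+2$. Everything deeper depends only on those lengths, so the grouping cannot be recovered. It would be interesting to know how much of the hierarchy remains identifiable in such ensembles.

---

# Supplementary Information

## A. Random tree ensemble and its large-depth limit

Cells are closed intervals $I_u$, indexed by words $u$ in the letters $1,\dots,K$. The cell $I_u$ has generation $|u|$, length $\ell_u$ and splitting vector $V^u$. Let $\mathcal F_n$ be generated by the $V^u$ with $|u|<n$. An *endpoint* always means an endpoint of a cell, unless we name another interval. We write $\lesssim$ for inequality up to a constant, and $\gamma$ for a small positive exponent that may decrease from line to line. Both depend only on the splitting law and on fixed parameters such as $p$ and $\varepsilon$.

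Let $Z_n=\sum_{|u|=n}\ell_u^2$. This sequence decreases and has mean $m(2)^n\to0$. The longest cell therefore shrinks to zero almost surely, and $h$ is a homeomorphism.

For $z\in[0,1]$, let $z_N$ be the fraction of the $N$ points to the left of $z$. By the Dvoretzky–Kiefer–Wolfowitz inequality,

$$\sup_z|z_N-z|\le N^{-1/3} \tag{S.1}$$

with probability tending to one. A uniformly consistent estimate of $Q$ therefore reconstructs the tree. It is enough to estimate $h$, because $|h(\hat Q(y))-y|\le\sup|\hat h-h|$ and $Q$ is uniformly continuous.

We need the following known facts about branching random walks.

**Lemma 1.** *There are constants $b_d>0$ and $c\in(0,1)$ such that $b_{d+1}/b_d\to c$ and $Z_d/b_d$ converges in law to a variable $W$ with $0<W<\infty$ almost surely.*

**Proof:** Put $\varphi=\ln m$. The function $\kappa(\theta)=\theta\varphi'(\theta)-\varphi(\theta)$ increases for $\theta>0$, and $\kappa(1)<0$.

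If $\kappa(2)<0$, take $b_d=m(2)^d$. The martingale $Z_d/b_d$ has a limit of mean one [19]. The probability $p$ that it vanishes satisfies $p=p^K$, so $p=0$.

Otherwise $\kappa(\theta_*)=0$ for some $\theta_*\in(1,2]$. The positions $X_u=-\theta_*\ln\ell_u+|u|\varphi(\theta_*)$ form a non-lattice branching random walk with

$$\mathbb E\sum_{|u|=1}e^{-X_u}=1,\qquad \mathbb E\sum_{|u|=1}X_ue^{-X_u}=0.$$

There is no extinction. The moment hypotheses of [20,21] hold because there are $K$ children and the displacements are bounded below.

By [20, Theorem 1.1], $d^{1/2}\sum_{|u|=d}e^{-X_u}$ converges in probability to a positive finite limit. For $\theta_*=2$, this gives $b_d=d^{-1/2}m(2)^d$.

By [21, Theorem 2.3], $d^{3\beta/2}\sum_{|u|=d}e^{-\beta X_u}$ converges in law to a positive finite limit for every $\beta>1$. For $\theta_*<2$, take $\beta=2/\theta_*$ and $b_d=d^{-3\beta/2}m(\theta_*)^{\beta d}$. ∎

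For $|u|\le d$, let $W_u^{(d)}$ be the variable $Z_{d-|u|}/b_{d-|u|}$ computed in the subtree at $u$, rescaled to unit length. Within generation $n$, these variables are independent of each other and of $\mathcal F_n$. They also satisfy

$$W_u^{(d)}=\frac{b_{d-|u|-1}}{b_{d-|u|}}\sum_i(V_i^u)^2W^{(d)}_{ui}.$$

Hence the family $(V^u,W^{(d)}_u)_u$ converges in finite-dimensional law to a family $(V^u,W_u)_u$ with

$$W_u=c^{-1}\sum_i(V^u_i)^2W_{ui}. \tag{S.2}$$

The subfamilies rooted in generation $n$ are independent copies of the whole family, independent of $\mathcal F_n$. We write $W$ for the value at the root.

By Eq. (S.2), we can define a function $F$ on the endpoints by requiring $F(0)=0$ and an increment $c^{-|u|}\ell_u^2W_u$ across $I_u$. At other points, let $F$ be the supremum of its values at endpoints to the left. Then $F$ is strictly increasing, possibly with jumps, and $F(1)=W$. Section C shows that $F$ is the limit of the normalized pair count $\Pi$.

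**Lemma 2.** *$\mathbb E W^{-p}<\infty$ for all $p>0$.*

**Proof:** Choose $v\in[\sqrt c,1)$ with $\pi=\mathbb P(\max_iV_i\ge v)<1$. Put $\Phi(x)=\mathbb P(W\le x)$, and condition on $V$ in Eq. (S.2).

If some $V_i\ge v$, then $W\ge W_i$. Otherwise two of the proportions are at least $(1-v)/K$. In that case $W\le x$ forces the two corresponding $W_i$ to be at most $Ax$, where $A=K^2/(1-v)^2$. Thus

$$\Phi(x)\le\pi\Phi(x)+(1-\pi)\Phi(Ax)^2,$$

that is, $\Phi(x)\le\Phi(Ax)^2$. Choosing $x_0>0$ with $\Phi(x_0)\le1/2$ gives $\Phi(x_0A^{-n})\le2^{-2^n}$. ∎

## B. Solution of the inverse problem in the limit

In this section we apply the decoder to $F$ in place of $\Pi$. For an interval $B=[x,y]$, define

$$R(B)=\frac{(y-x)^2}{F(y)-F(x)}.$$

Then $R(I_u)=c^{|u|}/W_u$. More generally, if $B\subset I_u$, then

$$R(B)=c^{|u|}R_u(B'), \tag{S.3}$$

where $B'$ is $B$ in the rescaled coordinates of $I_u$ and $R_u$ is computed in the subtree at $u$.

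Write $B_x=[x,x+r]$ for $0\le x\le1-r$. Let $\Sigma_r$ be the set of $x$ for which $B_x$ is not contained in a cell of generation 1. It has length at most $Kr$. Put

$$Y_p(r)=\frac1r\int_{\Sigma_r}R(B_x)^p\,dx,$$

with $Y_p(r)=0$ for $r\ge1$. The next lemma controls the windows that straddle a hidden boundary.

**Lemma 3.** *For every $p>0$, we have $\mathbb E R(B)^p\lesssim1$ uniformly over deterministic intervals $B$, and $\mathbb E Y_p(r)\lesssim r^\gamma$.*

**Proof:** By Hölder's inequality, we may assume $p\ge1$. Call a cell *maximal* if it is contained in $B$ and its parent is not. The maximal cells have disjoint interiors and cover the interior of $B$. The parent of a maximal cell has an endpoint of $B$ in its interior, so each generation has at most $2K$ maximal cells.

Summing over maximal cells and using the Cauchy–Schwarz inequality,

$$|B|^2=\Big(\sum_u\ell_u\Big)^2\le\sum_u\frac{\ell_u^2}{R(I_u)}\ \sum_uR(I_u).$$

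The first factor is at most the increment of $F$ across $B$. Therefore

$$R(B)\le\sum_nc^n\sum_{|u|=n,\ u\text{ maximal}}W_u^{-1}. \tag{S.4}$$

The maximal cells of generation $n$ are determined by $\mathcal F_n$. Given $\mathcal F_n$, the inner sum thus has $L^p$ norm at most $2K\|W^{-1}\|_p$. Minkowski's inequality and Lemma 2 prove the first claim.

If $|B|=r<1$, the inner sum vanishes unless $n\ge1$ and the event $A_n=\{\min_{|u|=n}\ell_u\le r\}$ occurs. Both $A_n$ and $\Sigma_r$ are then determined by $\mathcal F_n$. Minkowski's inequality for the measure $\mathbb P\otimes dx/r$, restricted to $x\in\Sigma_r$, gives

$$(\mathbb EY_p(r))^{1/p}\lesssim\sum_{n\ge1}c^n\,\mathbb P(A_n)^{1/p}.$$

By Markov's inequality, $\mathbb P(A_n)\le r^\delta m(-\delta)^n$. Choose $0<\eta\le1/p$ with $c\,m(-\delta)^\eta<1$. Since $\mathbb P(A_n)^{1/p}\le\mathbb P(A_n)^\eta$, the sum is $\lesssim r^{\delta\eta}$. ∎

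Every window $B_x$ contains one of the at most $2/r$ intervals $[jr/2,(j+1)r/2]\subset[0,1]$. Lemma 3 with $p=2$ and a union bound show that all of these have $R\le1/r$, outside an event of probability $\lesssim r$. Outside that event,

$$\frac{r^2}{W}\le R(B_x)\le\frac4r\qquad\text{and}\qquad F(x+r)-F(x)\ge\frac{r^3}4\qquad\text{for all }x. \tag{S.5}$$

Define the exponent $a$ and a measure $\nu_r$ on $[0,1-r]$ by

$$c^a=\frac1K,\qquad \nu_r(dx)=R(B_x)^a\,\frac{dx}r.$$

Let $\xi=-\ln V_i$, with the index $i$ chosen uniformly. Put $\mu=\mathbb E\xi$ and $\lambda=\ln(1/c)/\mu>0$.

**Lemma 4.** *There is a constant $g>0$, depending only on the splitting law, such that for $r=e^{-t}<1$ and every $\varepsilon>0$,*

$$\mathbb E\sup_y\big|\nu_r([0,y])-g\,h(y)\big|\lesssim r^\gamma, \tag{S.6}$$

$$\mathbb E\,\nu_r\{x:\ |\ln R(B_x)+\lambda t|>\varepsilon t\}\lesssim r^\gamma. \tag{S.7}$$

**Proof:** Let $G(r)$ be the total mass of $\nu_r$, with $G(r)=0$ for $r\ge1$, and let $Y=Y_a$. A superscript $u$ denotes the same quantity in the subtree at $u$. Sort the windows by the smallest cell containing them. Since $dx/r$ is invariant under rescaling, Eq. (S.3) gives

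$$G(r)=Y(r)+\frac1K\sum_iG^i(r/V_i)=\sum_uK^{-|u|}\,Y^u(r/\ell_u). \tag{S.8}$$

*The mean.* Let $\sigma_n$ be a random walk with steps distributed as $\xi$, and let $U=\sum_{n\ge0}\mathbb P(\sigma_n\in\cdot)$. A uniformly chosen cell of generation $n$ has length distributed as $e^{-\sigma_n}$. With $f(t)=\mathbb EY(e^{-t})\lesssim e^{-\gamma t}$, we obtain

$$\mathbb EG(e^{-t})=\int_{[0,t]}f(t-s)\,U(ds).$$

The step $\xi$ has a density and an exponential moment. By Stone's decomposition [22, Theorem VII.2.10], $U$ is the sum of a measure with bounded density $1/\mu+O(e^{-\gamma s})$ and a finite measure with tail $O(e^{-\gamma s})$. Consequently

$$\mathbb EG(r)=g+O(r^\gamma),\qquad g=\frac1\mu\int_0^\infty f(t)\,dt>0. \tag{S.9}$$

This estimate is trivially valid for $r\ge1$ as well. The decomposition also gives

$$\int_{[0,t]}e^{-\gamma(t-s)}\,U(ds)\lesssim1. \tag{S.10}$$

*The second moment.* Put $w(t)=\mathbb EG(e^{-t})^2$. It vanishes for $t\le0$. It is locally bounded by Lemma 3, because $G(r)^2\le r^{-2}\int R(B_x)^{2a}dx$. Also $\mathbb EY(r)^2\le K\,\mathbb EY_{2a}(r)\lesssim r^\gamma$.

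We have $G^2\le(G-Y)^2+2GY$, and by Eq. (S.8), $G-Y$ is an average of $K$ terms. The Jensen and Cauchy–Schwarz inequalities give, for a constant $A$,

$$w(t)\le\mathbb E\,w(t-\xi)+A\sqrt{w(t)}\,e^{-\gamma t}.$$

Iterating and using Eq. (S.10), we find $\sup_{s\le t}w(s)\lesssim(\sup_{s\le t}w(s))^{1/2}$. Hence $w$ is bounded.

*Proof of Eq. (S.6).* Fix a generation $n$. The windows contained in a cell $I_u$ of this generation contribute mass $K^{-n}G^u(r/\ell_u)$, located in $I_u$. The remaining windows contribute $\sum_{|v|<n}K^{-|v|}Y^v(r/\ell_v)$.

Take $\gamma\le\delta$ and put $M=\mathbb Ee^{\gamma\xi}\in(1,\infty)$. The remaining windows have expected mass $\lesssim r^\gamma M^n$. By Eq. (S.9), the same bound holds for the expectation of

$$K^{-n}\sum_{|u|=n}\big|\mathbb E[G^u(r/\ell_u)\mid\mathcal F_n]-g\big|.$$

Given $\mathcal F_n$, the variables $G^u(r/\ell_u)$ are independent with bounded variances. By Doob's inequality, the largest of their centered partial sums, in absolute value and multiplied by $K^{-n}$, has expectation $\lesssim K^{-n/2}$.

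These three bounds control $\nu_r([0,y])-gh(y)$ at all endpoints of generation $n$. By monotonicity, passing to every $y$ costs at most $gK^{-n}$. The total is $\lesssim r^\gamma M^n+K^{-n/2}$. Choosing $n=\lfloor\gamma t/(2\ln M)\rfloor$ proves Eq. (S.6).

*Proof of Eq. (S.7).* A window whose smallest containing cell has generation $n$ satisfies $R=c^nR'$, with $R'$ as in Eq. (S.3). If it is counted in Eq. (S.7), then

$$|\ln R'|>\frac{\varepsilon t}2\qquad\text{or}\qquad\Big|n-\frac t\mu\Big|>\frac{\varepsilon t}{2\ln(1/c)}.$$

In the first case, $R'^{\,a}\le e^{-\varepsilon at/4}(R'^{\,a/2}+R'^{\,3a/2})$. Lemma 3 and Eq. (S.10) bound the expected mass of these windows by a constant times $e^{-\varepsilon at/4}$.

In the second case, the expected contribution of generation $n$ is at most a constant times

$$\mathbb E\big[e^{-\gamma(t-\sigma_n)};\,\sigma_n\le t\big]\le\mathbb Ee^{\theta(\sigma_n-t)}=e^{\theta(n\mu-t)+O(n\theta^2)}$$

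for all sufficiently small $\theta$ of either sign. For these $n$, the difference $|n\mu-t|$ is at least a constant times $n+t$. Choose $|\theta|$ small, with sign opposite to that of $n\mu-t$. The bound becomes $e^{-\gamma(n+t)}$, and summing over $n$ finishes the proof. ∎

Let $S_F$, $\hat a_F$ and $\hat h_F$ be given by Eqs. (3) and (4) with $F$ in place of $\Pi$. The corresponding density is $\rho_F(x)=WR(B_x)$.

**Lemma 5.** *Almost surely, as $t\to\infty$ through the integers,*

$$S_F(a+\zeta/t,\,y)\longrightarrow gW^ae^{-\lambda\zeta}\,h(y) \tag{S.11}$$

*uniformly in $y$ and in bounded $\zeta$. Consequently $\hat a_F\to a$ and $\hat h_F\to h$ uniformly.*

**Proof:** The error bounds for Eqs. (S.5)–(S.7) are summable along $r=e^{-t}$. Almost surely, therefore, Eq. (S.5) holds for all large $t$, and the quantities under the expectations in Eqs. (S.6) and (S.7) tend to zero for every rational $\varepsilon>0$.

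By Eq. (S.5), $|\ln\rho_F|\le3t$ for large $t$, so $\rho_F^{\zeta/t}$ is bounded. By Eq. (S.7), it is arbitrarily close to $e^{-\lambda\zeta}$ outside a set of vanishing $\nu_r$-measure. Equation (S.6) now gives Eq. (S.11).

Let $\zeta_0=\lambda^{-1}\ln(gW^a)$. For any $\zeta_1<\zeta_0<\zeta_2$ and large $t$,

$$S_F(a+\zeta_1/t,1)>1>S_F(a+\zeta_2/t,1). \tag{S.12}$$

Since $S_F(s,1)$ is convex in $s$, its first crossing of 1 lies between these two values of $s$. Thus $t(\hat a_F-a)\to\zeta_0$, and Eq. (S.11) gives $\hat h_F\to h$. ∎

## C. Finite recalls and the reconstruction threshold

Here we prove Theorem 1 and Eq. (5). Put $\Lambda=N^2b_d$. Section E shows that this agrees with Eq. (1) for uniform splitting. We prove that all four statements of Theorem 1 hold if $\Lambda\to\infty$, and that all four fail otherwise.

*Below the threshold.* Suppose that $\Lambda$ is bounded along a subsequence. By Lemma 1, there is an $L$ such that $\mathbb P(N^2Z_d\le L)\ge3/4$ along it.

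Given the cells, a Poisson number of points with mean $2N$ occupies distinct cells with probability

$$\prod_{|u|=d}(1+2N\ell_u)e^{-2N\ell_u}\ge e^{-2N^2Z_d}.$$

That Poisson number is at least $N$ with probability $1-o(1)$. So on the event $N^2Z_d\le L$, the conditional probability of $C=N$ is at least $e^{-2L}-o(1)$. Statements 3 and 4 fail.

When $C=N$, the recall is $(1,\dots,1)$, and any estimator of the first boundary returns some value $Nx_N$ that does not depend on the tree. Since $V_1$ has a density, we can choose $\varepsilon>0$ with $\sup_x\mathbb P(|V_1-x|\le\varepsilon)\le1/4$. Then

$$\mathbb P\big(C=N,\ |V_1-x_N|>\varepsilon\big)\ge\tfrac12e^{-2L}-o(1).$$

By Eq. (S.1), statements 1 and 2 fail too.

*Concentration of the pair count.* Now let $\Lambda\to\infty$. For an endpoint $z$ of generation at most $d$, let $Z_d(z)$ be the part of $Z_d$ contributed by cells to the left of $z$. The number $\Pi(z_N)$ counts the ordered pairs of distinct points that share one of those cells. Given the cells, disjoint pairs are independent, so

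$$\mathbb E[\Pi(z_N)\mid\text{cells}]=N(N-1)Z_d(z),$$

$$\operatorname{Var}[\Pi(z_N)\mid\text{cells}]\le2N^2Z_d+4N^3\sum_{|u|=d}\ell_u^3\le2N^2Z_d+4(N^2Z_d)^{3/2}. \tag{S.13}$$

Both $Z_d/b_d$ and its reciprocal are tight. Hence $\Pi(z_N)/\Lambda-Z_d(z)/b_d\to0$ and $\Pi(1)\to\infty$ in probability. Since $\Pi(1)\le(N-C)(N-C+1)$, statements 3 and 4 hold.

*Proof of Eq. (5).* Suppose also that $d\to\infty$. For an endpoint $z$ of a fixed generation $n$,

$$\frac{Z_d(z)}{b_d}=\frac{b_{d-n}}{b_d}\sum_{|u|=n,\ I_u\subset[0,z]}\ell_u^2\,W_u^{(d)}.$$

By Sec. A, the splitting vectors and the pairs $(z_N,\Pi(z_N)/\Lambda)$, indexed by the endpoints $z=Q(j/K^n)$, converge jointly in law. The limits of the pairs are $(z,F(z))$. By Skorokhod's representation theorem, we may place the models for different $N$ on one probability space so that this convergence is almost sure. Their functions $h$ then converge uniformly.

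By monotonicity, $\Pi(x)/\Lambda\to F(x)$ at every continuity point of $F$. Also $\Pi(1)/\Lambda\to W$. For fixed $r$, this gives $\rho\to\rho_F$ almost everywhere.

Choose a generation whose cells are all shorter than $r/3$. For large $N$, every window contains $[z_N,z'_N]$ for two consecutive endpoints $z,z'$ of that generation. Thus $\rho$ is bounded above, uniformly in $x$ and in large $N$. It is also at least $r^2$. By bounded convergence, $S\to S_F$ uniformly in $y$ and in bounded $s$.

If Eq. (S.12) holds, the convex function $S_F(\cdot,1)$ crosses 1 strictly. Then $\hat a\to\hat a_F$ and $\hat h\to\hat h_F$ uniformly. Letting $t\to\infty$ and applying Lemma 5 proves Eq. (5).

*Reconstruction at an arbitrary depth.* Choose $d_0(N)\to\infty$ so slowly that all cells of generation $d_0(N)$ are occupied with probability tending to one. If $d\le d_0(N)$, the $j$th boundary of generation $n$ then comes exactly after recall clause $jK^{d-n}$. If $d>d_0(N)$, use the decoder with $t\to\infty$ slowly enough, which is possible by Eq. (5). This proves statements 1 and 2. ∎

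## D. Identification of the branching ratio

We prove the second part of Theorem 2. The idea is that $Q$ has very different increments on the two sides of a true boundary, and comparable increments around a point well inside a cell.

Let $k\ge2$ be an integer that is not a perfect power. For integers $n,l$ and a number $A>1$, put $\eta=k^{-n-l}$. Let $\Psi_k$ be $k^{-n}$ times the number of points $y=j/k^n$, $0<j<k^n$, for which

$$\frac1A<\frac{Q(y+\eta)-Q(y)}{Q(y)-Q(y-\eta)}<A. \tag{S.14}$$

The test computes these statistics from $\hat Q$ and returns the smallest such $k$ for which the value is below $1/6$. We let $N$, $t$, $n$, $l$ and $A$ tend to infinity in that order, with $n$ and $l$ running through the factorials.

By Eq. (5), after the first two limits the statistic computed from $\hat Q$ lies, with probability tending to one, between those computed from $Q$ with $A/2$ and with $2A$. It therefore suffices to study $\Psi_k$ for the finitely many $k\le k_0$.

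*The case $k=k_0$.* Write $K=k^i$, and take $n$ and $l$ divisible by $i$. Each $y$ corresponds to an endpoint of generation $n/i$. The two increments in Eq. (S.14) are the lengths of the adjacent cells of generation $(n+l)/i$.

Given $\mathcal F_{n/i}$, the logarithm of their ratio is a constant plus a sum of $l/i$ independent copies of $\ln V_1-\ln V'_K$, where $V'$ is an independent copy of $V$. These steps have positive finite variance. By the central limit theorem, the probability of Eq. (S.14) tends to zero as $l\to\infty$, uniformly in $n$ and $j$. Hence $\mathbb E\Psi_k\to0$.

*The case $k\ne k_0$.* Let $v_p$ denote the exponent of a prime $p$. The sums $\sum_pv_p(k)\ln p/\ln k$ and $\sum_pv_p(K)\ln p/\ln K$ both equal one. Their terms are not all equal, since $K$ is not a power of $k$ and $k$ is not a perfect power. So some prime satisfies

$$\frac{v_p(k)}{\ln k}>\frac{v_p(K)}{\ln K}.$$

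Let $s$ be the largest integer with $K^{-s}\ge4\eta$. Then $s\le(n+l)\ln k/\ln K$. For fixed $l$ and large $n$, it follows that $s\,v_p(K)<n\,v_p(k)$, so $k^n$ does not divide $K^s$.

The fractional parts of $jK^s/k^n$, $0\le j<k^n$, are therefore evenly distributed over the multiples of $1/q$ for some integer $q\ge2$. A fraction at least $\lfloor q/2\rfloor/q\ge1/3$ of them lies in $[1/4,3/4]$.

For each such $j$, the interval $[y-\eta,y+\eta]$ is contained in one $K$-adic interval of length $K^{-s}$. Since $\eta>K^{-s-1}/4\ge2K^{-s-4}$, each of its halves contains a $K$-adic interval of length $K^{-s-4}$. The ratio in Eq. (S.14) thus lies between $L$ and $1/L$, where $L$ is the smallest relative length among the $K^4$ descendants, four generations down, of the enclosing cell.

The variable $L$ is positive, and its law does not depend on $j$, $n$ or $l$. If $\Psi_k<1/6$, more than half of these $j$ violate Eq. (S.14). Markov's inequality gives

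$$\mathbb P(\Psi_k<1/6)\le2\,\mathbb P(L\le1/A),$$

which tends to zero as $A\to\infty$. ∎

## E. Uniform splitting

For uniform $V$, we have $m(\theta)=\prod_{j=2}^Kj/(\theta+j-1)$ for $\theta>-1$. In particular,

$$c=m(2)=\frac2{K+1},\qquad q:=\frac{m(4)}{m(2)^2}=\frac{6(K+1)}{(K+2)(K+3)}<1.$$

The increments of the martingale $Z_d/c^d$ have variance proportional to $q^d$, so it converges almost surely and in $L^2$. We may therefore take $b_d=c^d$, which gives Eq. (1). The variables $W_u$ and the function $F$ are now defined on the same tree as the recall. We prove Theorem 3 in four steps.

*A uniform estimate of the pair count.* For an endpoint $z$ of generation at most $d$,

$$F(z)-\frac{Z_d(z)}{c^d}=c^{-d}\sum_{|u|=d,\ I_u\subset[0,z]}\ell_u^2\,(W_u-1).$$

This has second moment at most $q^d\operatorname{Var}W$. Combining it with Eq. (S.13) and $N\ge\Lambda^{1/2}$, we get

$$\mathbb E\left|\frac{\Pi(z_N)}\Lambda-F(z)\right|\lesssim q^{d/2}+\frac1N+\Lambda^{-1/4}\lesssim\Gamma^{-\gamma}.$$

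Take $n=\lfloor\eta\ln\Gamma\rfloor\le d$, with $\eta>0$ small. The sum of these errors over all endpoints of generation $n$ is still bounded by a negative power of $\Gamma$. So is the expected largest increment of $F$ across a cell of generation $n$, which is at most $(q^n\,\mathbb EW^2)^{1/2}$. Finally,

$$\mathbb P\Big(\min_{|u|=n}\ell_u\le x\Big)\le x^{1/2}\,m(-1/2)^n. \tag{S.15}$$

For small $\eta$, all these cells are therefore longer than $N^{-1/3}$ with probability tending to one.

By Eq. (S.1), every $x$ then lies in both $[z,z']$ and $[z_N,z'_N]$ for two endpoints $z,z'$ at most three cells apart. By monotonicity, with probability tending to one,

$$\sup_x\left|\frac{\Pi(x)}\Lambda-F(x)\right|\le\Gamma^{-\gamma}. \tag{S.16}$$

*Recovering $K$ and $D$.* Put $J=\min(C,N-C)$, and run the decoder with $t=\lfloor\ln\ln J\rfloor$.

By Eq. (S.16), $\Pi(1)\to\infty$, so $N-C\to\infty$ in probability. Also $C\to\infty$, because $\Pi/\Lambda$ has at most $C$ jumps and converges uniformly to a strictly increasing function. Thus $t\to\infty$ in probability.

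On the other hand, $C\le K^d$ and $N-C\le\Pi(1)$. Hence $1/r\le\ln J\lesssim\ln\Gamma$ with probability tending to one.

Equation (S.5) and Lemma 5 hold almost surely along the integers, so they apply to this random $t$. Together with Eq. (S.16), they show that $\rho/\rho_F\to1$ uniformly, in probability. Equations (S.11) and (S.12) thus hold for $S$ as well, and

$$\hat a\to a,\qquad S(a,1)\to gW^a\qquad\text{in probability}.$$

Here the exponent is

$$a=a_K=\frac{\ln K}{\ln[(K+1)/2]}.$$

It decreases strictly with $K$, because $x\mapsto\ln[(e^x+1)/2]$ is strictly convex and vanishes at zero. Choosing the integer $K$ for which $a_K$ is closest to $\hat a$ is therefore correct with probability tending to one.

Let $g_K$ be the constant in Eq. (S.9). Since $\Pi(1)/(N^2c^d)\to W$ and $c^{-a}=K$,

$$\log_K\left[\left(\frac{N^2}{\Pi(1)}\right)^{a_K}\frac{S(a_K,1)}{g_K}\right]-d\longrightarrow0 \tag{S.17}$$

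in probability. Rounding the logarithm gives $d$, and hence $D$, exactly.

*Recovering the boundaries.* Now $a$ and $\Gamma$ are known. Recompute Eq. (3) with $r=\Gamma^{-\beta}$, and set $\hat h(y)=S(a,y)/S(a,1)$. Here $\beta>0$ is less than one third of the exponent in Eq. (S.16).

By Eqs. (S.5) and (S.16), the ratio $\rho/\rho_F$ differs from one by at most a negative power of $\Gamma$. With Eq. (S.6), this gives $\sup|\hat h-h|\le\Gamma^{-\gamma}$ with probability tending to one.

On this event, $\hat Q(y)$ and $Q(y)$ lie in the same or adjacent cells of generation $n=\lfloor\gamma\log_K\Gamma\rfloor$. The longest such cell has expected length at most $(\mathbb EZ_n)^{1/2}=c^{n/2}$. After decreasing $\gamma$ and using Eq. (S.1), all boundaries are located to within $N\Gamma^{-\gamma}$ clauses.

By Eqs. (S.1) and (S.15), if $\gamma'$ is small, every node in the top $\gamma'\ln\Gamma$ levels contains at least $N\Gamma^{-\gamma/2}$ clauses, with probability tending to one. This proves the first part of Theorem 3.

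*The stopping rule.* Construct the variant from the same cells and points, stopping whenever all clauses of a node pass to a single child. Its recall differs from the original one only inside stopped nodes. The two pair counts $\Pi$ therefore differ, uniformly in $x$, by at most the number of ordered pairs in stopped nodes.

A node with $k\ge2$ clauses fails to split with probability $m(k)\le2/(k+1)$. Its expected contribution to that number is at most $2k$. Each generation contains $N$ clauses, so the expected total is at most $2Nd$. If $N\ge[(K+1)/2+\varepsilon]^d$, then

$$\frac{2Nd}{\Lambda}=\frac{2d}{Nc^d}\le\frac{2d}{(1+\varepsilon c)^d}\lesssim\Gamma^{-\gamma}.$$

Thus Eq. (S.16) remains valid. The two preceding steps use the recall only through Eq. (S.16), the bound $C\le K^d$, and the inequalities $N-C\le\Pi(1)\le(N-C)(N-C+1)$, all of which still hold. The boundaries of the stopped tree are among those of the original tree, so the same conclusions follow. ∎
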